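\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\newcommand{\keywords}[1]{\par\vspace{0.5em}\noindent\textbf{Keywords:} #1}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\Fc}{\mathcal{F}_{\mathrm{comb}}}
\newcommand{\eR}{\widehat{\mathfrak{R}}_n^m}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\ii}{\mathrm{i}}
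\allowdisplaybreaks

\begin{document}
\title{Generalization Bounds for Multi-Task Deep Learning:\\
Removing the Exponential Cost of Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Rademacher complexity of multi-output networks whose upper layers lie in a vector-valued Sobolev space. The bound of Mohammadigohari, Di Fatta, Nicosia and Pardalos accounts for the lower layers through a product of Koopman norms. We show that this product is exponential in width times depth, even for orthogonal weights, and we remove it when the activations act coordinatewise. Our first bound replaces it by the square root of the bi-Lipschitz distortion of the lower layers, times a polynomial in their size. Our second bound does not involve the hidden widths. For well-conditioned smooth networks of fixed depth it has order $\sqrt{(\Tr(\M)+\min\{d_0,n\}\|\M\|)/n}$ up to logarithms, where $\M$ is the task matrix, $d_0$ the input dimension and $n$ the sample size. Both bounds hold for every sample, provided that the Sobolev order exceeds the embedding threshold by more than $1/2$ and more than $1$, respectively. Lower bounds show that the square root in the first bound and the order of the second are optimal. On bounded samples we also obtain a width-free bound for weights of arbitrary rank.
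\keywords{Generalization bounds $\cdot$ Multi-task learning $\cdot$ Koopman operators $\cdot$ Rademacher complexity $\cdot$ Vector-valued Sobolev spaces.}
\end{abstract}

\section{Introduction}\label{sec:intro}
A multi-task network computes a shared representation in its lower layers and turns it into several predictions in its upper layers. A generalization bound for such a network has to determine the price of learning the representation. The Koopman approach of Hashimoto et al.~\cite{HSINS} treats every layer as a composition operator between Sobolev spaces and multiplies the operator norms. Its appeal is that an orthogonal weight matrix contributes the factor one at every width, whereas its Frobenius norm grows with the width.

Mohammadigohari, Di Fatta, Nicosia and Pardalos~\cite[Theorem~1]{MDNP} applied this approach to the composition $\Fc$ of $\ell$ injective lower layers with an upper class $\mH$ of vector-valued Sobolev functions. Their result has the form
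\begin{equation}\label{eq:old}
\eR(\Fc)\le\Lambda\Big(\eR(\mH)+\mathfrak a\sqrt{\kappa\Tr(\M)/n}\Big),
\end{equation}
where $\Lambda$ is the Koopman product, $\mathfrak a$ is an approximation term and $\kappa$ bounds the kernel. However, $\Lambda$ also contains the Koopman norms of the activations. If the width is $d$ and the slope of the activation ranges between $b<1$ and $1$, then $\Lambda\ge b^{-\ell(d-1)/2}$, and $\mathfrak a$ cannot compensate for this (Proposition~\ref{prop:old}). Thus \eqref{eq:old} becomes informative only when $n$ is exponential in $\ell d$.

We prove that this cost is unnecessary for coordinatewise activations. Let $B$ be the largest Sobolev norm in $\mH$, let $d$ be the width of the last lower layer, and write the Sobolev order as $s=d/2+\nu$. Our results are the following.
\begin{itemize}
\item \textbf{A Distortion Bound.} For $\nu>1/2$ and every sample,
\[
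\eR(\Fc)\le c_\nu B\sqrt{\frac{\kappa}{n}\big(\Tr(\M)+P^6\,\Gamma\,\|\M\|\big)},
\]
where $P$ is the sum of the widths and $\Gamma$ is the product of the layerwise bi-Lipschitz distortions (Theorem~\ref{thm:dist}). At constant width, this is at most $c_\nu P^3b^{\ell(d-2)/2}$ times the bound \eqref{eq:old}, whatever the sample and the weight constraints (Corollary~\ref{cor:ratio}).
\item \textbf{Width-Free Bounds.} For $\nu>1$, activations with Lipschitz derivative, and fixed depth and layer constants, every sample satisfies
\[
\eR(\Fc)=\widetilde O\bigg(B\sqrt{\frac{\kappa}{n}\big(\Tr(\M)+\min\{d_0,n\}\|\M\|\big)}\bigg),
\]
where $\widetilde O$ hides a power of $\log(2n)$ (Theorem~\ref{thm:free}). On bounded samples, neither the weights nor the activations need to be injective (Theorem~\ref{thm:local}).
\item \textbf{Matching Lower Bounds.} The last rate is attained by networks with orthogonal weights, and the power of $\Gamma$ in the first bound cannot be reduced (Theorem~\ref{thm:lower}).
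\end{itemize}
Section~\ref{sec:prelim} collects notation and standard tools, and Section~\ref{sec:frame} describes the networks. The upper bounds are proved in Section~\ref{sec:upper}. Section~\ref{sec:lower} contains the comparison with \eqref{eq:old} and the lower bounds. Section~\ref{sec:concl} lists what remains open.

\subsection{Related works}
\textbf{Koopman-Based Bounds:} The scalar version of \eqref{eq:old} is in \cite[Section~4.4]{HSINS}. Vector-valued bounds were developed in \cite{MDNP2,MDNP} and, more recently, in \cite{MBD}. The Sobolev bounds of \cite{MBD} retain the product of activation norms and require injective weights, and its Brownian bound is one-dimensional. Hashimoto et al.~\cite{HSII} use $L^2$ spaces to treat more activations, for a smoothed version of the network. Their estimate of the Koopman norm of the leaky ReLU is again exponential in the width.\\[4pt]
\textbf{Norm-Based Bounds and Chain Rules:} Most width-free bounds constrain Frobenius or similar norms \cite{GRS,MS,FO}, which are large for orthogonal matrices. Vardi, Shamir and Srebro~\cite{VSS} discovered that smoothness can make operator norms sufficient. They treat a linear output on top of one analytic layer or of several layers with power activations. Sobolev outputs behave differently, since the input dimension has to appear (Theorem~\ref{thm:lower}). Chain rules \cite{Maurer,TJJ,CR} allow nonlinear outputs and separate the costs of the tasks and of the representation. They measure the latter by its vector-valued Gaussian or Rademacher complexity, which grows like $\sqrt d$ already for linear isometries into $\R^d$.\\[4pt]
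\textbf{Borrowed Techniques:} The reduction to a supremum of quadratic forms is standard in kernel learning \cite{YC}. We also use covariance tapering \cite{FGN}, low-diameter decompositions \cite{LS}, parameter counting as in \cite{LoSe}, and Zhang's perceptron covers \cite{Zhang}. The main new ingredient is Lemma~\ref{lem:ell}, which approximates the hidden representations by a small family of ellipsoids without recording the positions of the neurons.

\section{Mathematical Preliminaries}\label{sec:prelim}
\subsection{Notation and probabilistic tools}
We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_{2,\infty}$ the largest Euclidean norm of a row. The letter $c$ denotes positive universal constants, and $c_\nu$ positive constants depending only on $\nu$. Their values may change from line to line. We use three standard facts; see \cite{BLM} for the first two and \cite{LO} for the third.
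\begin{itemize}
\item[(F1)] If $F_1,\dots,F_N\ge0$ are $\lambda$-Lipschitz functions of a standard Gaussian vector, then $\operatorname{Var}F_j\le\lambda^2$ and
$(\E\max_jF_j^2)^{1/2}\le\max_j\E F_j+c\lambda\sqrt{\log(2N)}$.
\item[(F2)] If two centered Gaussian processes satisfy $\E(X_t-X_{t'})^2\le\E(X'_t-X'_{t'})^2$ for all $t,t'$, then $\E\sup_tX_t\le\E\sup_tX'_t$.
\item[(F3)] A Rademacher sum $S$ in a normed space satisfies $\E\|S\|^2\le2(\E\|S\|)^2$.
\end{itemize}

\subsection{Vector-valued Sobolev spaces}
Let $s=d/2+\nu$ with $\nu>0$. Let $k$ be the reproducing kernel of $H^s(\R^d)$ for the squared norm $\int(1+\|\omega\|^2)^s|\hat h(\omega)|^2\,d\omega$, and put $\kappa=k(z,z)$. Given a nonzero positive semidefinite $\M\in\R^{m\times m}$, the space $H^s(\R^d,\R^m)$ is the reproducing kernel Hilbert space with kernel $k\M$.

We have $k(z,z')=\kappa\,\E e^{\ii\langle\omega,z-z'\rangle}$, where $\omega$ has density $p(\omega)\propto(1+\|\omega\|^2)^{-s}$. Since $p(\omega)\propto\int_0^\infty t^{d/2}e^{-t\|\omega\|^2}t^{\nu-1}e^{-t}\,dt$, the vector $\omega$ is a standard Gaussian vector divided by $\sqrt{2T}$, where $T$ is an independent Gamma variable of shape $\nu$ and scale one. Hence
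\begin{equation}\label{eq:psi}
k(z,z')=\kappa\,\psi(\|z-z'\|),\qquad \psi(r)=\E e^{-r^2/(4T)}\le e^{\nu-r/2}.
\end{equation}
The inequality follows from $r^2/(4T)+T/4\ge r/2$ and $\E e^{T/4}=(4/3)^\nu$. The function $\psi$ is strictly decreasing and depends only on $\nu$. If $\nu>1$, then
\begin{equation}\label{eq:cov}
\E\|A\omega\|^2=\frac{\|A\|_F^2}{2(\nu-1)}\qquad\text{for every matrix $A$ with $d$ columns.}
\end{equation}

\subsection{Vector-valued Rademacher complexity}
\begin{definition}
Fix a sample $x_1,\dots,x_n\in\R^{d_0}$, and let $\bsigma_1,\dots,\bsigma_n$ be independent and uniform on $\{-1,1\}^m$. For a class $\mathcal G$ of maps $\R^{d_0}\to\R^m$, set
\[
\eR(\mathcal G)=\frac1n\,\E\sup_{f\in\mathcal G}\Big|\sum_{i=1}^n\langle\bsigma_i,f(x_i)\rangle\Big|.
\]
\end{definition}

\section{Network framework and assumptions}\label{sec:frame}
Fix widths $d_0,\dots,d_\ell$ with $\ell\ge1$, and put $d=d_\ell$ and $P=d_0+\dots+d_\ell$. The lower class $\F$ is a nonempty set of networks $\Phi=\Phi_\ell$ of the form
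\[
\Phi_0(x)=x,\qquad \Phi_l(x)=\sigma_l\big(\W_l\Phi_{l-1}(x)+\mathbf a_l\big),\qquad \W_l\in\R^{d_l\times d_{l-1}}.
\]
The biases $\mathbf a_l$ are unrestricted. The upper class $\mH$ is any nonempty subset of $H^s(\R^d,\R^m)$ with $B=\sup_{h\in\mH}\|h\|_{H^s}<\infty$, and
\[
\Fc=\{h\circ\Phi: h\in\mH,\ \Phi\in\F\}.
\]
In \cite{MDNP}, $\ell$ is called $l'$ and $\mH$ is called $\F^{\,l'+1:L}$. Each result below specifies which of the following assumptions it uses. All constants in them are positive and common to the whole class.

\begin{assumption}\label{as:lip}
For every $l$, we have $\|\W_l\|\le C_l$ and $\sigma_l(y)=(\sigma_{lj}(y_j))_{j\le d_l}$, with $\alpha_l$-Lipschitz functions $\sigma_{lj}:\R\to\R$.
\end{assumption}
\begin{assumption}\label{as:inj}
For all $l,j,x,t,t'$, we have $\|\W_lx\|\ge\underline C_l\|x\|$ and $|\sigma_{lj}(t)-\sigma_{lj}(t')|\ge\underline\alpha_l|t-t'|$.
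\end{assumption}
\begin{assumption}\label{as:smooth}
Each $\sigma_{lj}$ has a $\beta_l$-Lipschitz derivative.
\end{assumption}

Put
\[
\Pi_l=\prod_{j\le l}\alpha_jC_j,\qquad \Pi=\Pi_\ell,\qquad \mu=\prod_{l\le\ell}\underline\alpha_l\underline C_l,\qquad \Gamma=\Pi/\mu,
\]
with $\Pi_0=1$. Under Assumptions~\ref{as:lip} and~\ref{as:inj}, every $\Phi\in\F$ multiplies distances by a factor between $\mu$ and $\Pi$. We call $\Gamma$ the \emph{distortion}.

The weight class of \cite{MDNP} is $\mathcal W^{C,D}=\{\W:\|\W\|\le C,\ \det(\W^\top\W)^{1/2}\ge D\}$. It satisfies our conditions with $C_l=C$ and $\underline C_l=D/C^{d_{l-1}-1}$. The usual criterion for a bounded Koopman operator \cite[Proposition~1]{HSINS} asks for a bi-Lipschitz activation with bounded derivatives up to order $s$. For coordinatewise activations and $s\ge2$, it implies all our conditions on $\sigma_l$.

Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors in $\R^m$. For a kernel $k'$ on $\R^d$ and $I\subseteq[n]$, define
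\[
Q_{k'}(I)=\sup_{\Phi\in\F}\Big(\sum_{i,j\in I}k'(\Phi(x_i),\Phi(x_j))\,\xi_i^\top\M\xi_j\Big)^{1/2}.
\]
The quantity under the supremum is the norm of $\sum_{i\in I}k'(\cdot,\Phi(x_i))\M\xi_i$ in the space with kernel $k'\M$. Apply the reproducing property, and then Jensen's inequality to the moduli of the Gaussian coordinates. This gives
\begin{equation}\label{eq:red}
\eR(\Fc)\le\sqrt{\frac\pi2}\,\frac Bn\,\big(\E Q_k([n])^2\big)^{1/2}.
\end{equation}
We will also use the identity
\begin{equation}\label{eq:fourier}
\sum_{i,j}k(z_i,z_j)\,\xi_i^\top\M\xi_j=\kappa\,\E_\omega\Big\|\sum_ie^{\ii\langle\omega,z_i\rangle}\M^{1/2}\xi_i\Big\|^2 .
\end{equation}

For a translation-invariant kernel, the outputs in $Q_{k'}$ may be centered. Given a base point $x_0$, let $Z_l$ be the matrix with rows $\Phi_l(x_i)-\Phi_l(x_0)$, and write $Z=Z_\ell$. Then
\begin{equation}\label{eq:center}
Z_l=S_l(Z_{l-1}\W_l^\top),
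\end{equation}
where $S_l$ applies the function $S_{lj}(t)=\sigma_{lj}(y_j+t)-\sigma_{lj}(y_j)$ to each entry of column $j$, and $y=\W_l\Phi_{l-1}(x_0)+\mathbf a_l$. The functions $S_{lj}$ depend on the network, so our covers will have to encode them too.

\section{Generalization bounds via localization and covering}\label{sec:upper}
\subsection{Reduction to bounded samples}
Under Assumption~\ref{as:inj}, distant inputs have distant representations and hardly interact through the kernel. The next lemma uses this to split an arbitrary sample into bounded pieces.

\begin{lemma}\label{lem:loc}
Let $\Delta>0$, and let $k'$ be a kernel such that $|k'(\Phi(x),\Phi(x'))|\le\kappa/n$ whenever $\Phi\in\F$ and $\|x-x'\|>\Delta$. Let $(r,\lambda)$ be either of the pairs
\[
(d_0^{3/2}\Delta,\ 2),\qquad(\Delta\log_2(2n),\ \log_2(2n)).
\]
Suppose that $\E Q_{k'}(I)^2\le A|I|$ whenever the points $(x_i)_{i\in I}$ lie in a ball of radius $r$. Then $\E Q_{k'}([n])^2\le\lambda^2n\,(A+\kappa\Tr(\M))$.
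\end{lemma}
\begin{proof}
Call $I\subseteq[n]$ \emph{scattered} if it can be partitioned into clusters, each lying in a ball of radius $r$, so that points of different clusters are more than $\Delta$ apart. We construct a random scattered set that contains every index with the same probability, at least $1/\lambda$.

For the first pair, take a uniformly shifted grid of cubes of side $a=2d_0\Delta$. In each cube, identified with $[0,a)^{d_0}$, keep the points of $[\Delta,a)^{d_0}$ as one cluster. Each point is kept with probability $(1-1/(2d_0))^{d_0}\ge1/2$.

For the second pair, we grow balls as in \cite{LS}. Declare all indices available and pick one, say $i$. Let $n_q$ count the available indices whose points are within $q\Delta$ of $x_i$. Take the least integer $q\ge0$ with $n_{q+1}\le2n_q$, so that $q\le\log_2n$. Make the $n_q$ inner indices a cluster, make all $n_{q+1}$ indices unavailable, and repeat until none is available. The clusters form a scattered set containing at least half of the indices. Restarting on the unclustered indices, we partition $[n]$ into at most $\log_2(2n)$ scattered sets. Choose one of them uniformly.

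In both cases, the triangle inequality gives $Q_{k'}([n])\le\lambda\,\E_IQ_{k'}(I)$. For a scattered set $I$ with clusters $I_1,I_2,\dots$, we have
\[
Q_{k'}(I)^2\le\sum_jQ_{k'}(I_j)^2+\frac\kappa n\Big(\sum_{i=1}^n\|\M^{1/2}\xi_i\|\Big)^2 .
\]
The right-hand side has expectation at most $An+\kappa n\Tr(\M)$. Jensen's inequality in $I$ completes the proof.
\end{proof}

\subsection{Upper bound in terms of the distortion}
We begin with an elementary count that needs no smoothness.

\begin{lemma}\label{lem:count}
Suppose that Assumption~\ref{as:lip} holds and that $\|x_i-x_0\|\le r$ for all $i$. For every $\delta>0$, the matrices $Z$ of the networks in $\F$ have a $\delta$-cover in $\|\cdot\|_{2,\infty}$ with at most $\exp(c\,\ell P^2r\Pi/\delta)$ elements.
\end{lemma}
\begin{proof}
We have $\|Z_l\|_{2,\infty}\le r\Pi_l$. If $\varepsilon=\delta/(r\Pi)\ge1$, the zero matrix is a cover. Otherwise, partition the matrices $\W_l$ of norm at most $C_l$ into at most $(1+8\ell/\varepsilon)^{d_ld_{l-1}}$ sets of diameter at most $\varepsilon C_l/(2\ell)$. Next consider the $\alpha_l$-Lipschitz functions on $[-rC_l\Pi_{l-1},rC_l\Pi_{l-1}]$ that vanish at zero. By the usual approximation with lattice paths, they can be partitioned into at most $\exp(c\ell\sqrt{d_l}/\varepsilon)$ sets of uniform diameter at most $\varepsilon r\Pi_l/(2\ell\sqrt{d_l})$.

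Suppose that two networks have all their $\W_l$ and $S_{lj}$ in the same sets. By \eqref{eq:center}, the distances $e_l=\|Z_l-Z'_l\|_{2,\infty}$ satisfy $e_l\le\alpha_lC_le_{l-1}+\varepsilon r\Pi_l/\ell$, so $e_\ell\le\delta$. The logarithm of the number of combinations of sets is at most $(c\ell/\varepsilon)\sum_l(d_ld_{l-1}+d_l^{3/2})\le c\ell P^2/\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:dist}
Suppose that Assumptions~\ref{as:lip} and~\ref{as:inj} hold and that $\nu>1/2$. Then, for every sample,
\begin{equation}\label{eq:dist}
\eR(\Fc)\le c_\nu B\sqrt{\frac\kappa n\big(\Tr(\M)+P^6\,\Gamma\,\|\M\|\big)} .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: a compactly supported kernel.} Put $a=2\sqrt{sd}$. Let $f(z)=\prod_ja^{-1/2}\cos(\pi z_j/(2a))$ on $[-a,a]^d$, and $f=0$ elsewhere. Then $\|f\|_{L^2}=1$, and $\chi(z)=\int f(y)f(y+z)\,dy$ vanishes for $\|z\|>4d\sqrt s$. By Plancherel's theorem, $\chi$ is the characteristic function of a centered random vector $\omega'$ with density $|\hat f|^2$ and covariance $(\pi/(2a))^2\mathbf I\preceq\mathbf I/(sd)$. Here $\hat f$ is the unitary Fourier transform.

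Let $k'(z,z')=k(z,z')\chi(z-z')$. This kernel satisfies \eqref{eq:fourier} with $\omega$ replaced by the independent sum $\omega+\omega'$. The Hessian of $\log p$ is at least $-2s\mathbf I$. Jensen's inequality therefore bounds the density of the sum from below:
\[
\E\,p(u-\omega')\ge\exp\big(\E\log p(u-\omega')\big)\ge p(u)\,e^{-s\E\|\omega'\|^2}\ge p(u)/e .
\]
Hence $Q_k([n])^2\le e\,Q_{k'}([n])^2$.

\emph{Step 2: one cluster.} Fix $\gamma$ with $1/2<\gamma<\min\{\nu,1\}$, depending only on $\nu$. We have $2(1-\cos u)\le4|u|^{2\gamma}$ and $\E T^{-\gamma}<\infty$. In the space with kernel $k'$, it follows that
\[
\|k'(\cdot,z)-k'(\cdot,z')\|^2\le4\kappa\,\E|\langle\omega+\omega',z-z'\rangle|^{2\gamma}\le c_\nu\kappa\|z-z'\|^{2\gamma}.
\]
Let $(x_i)_{i\in I}$ lie in a ball of radius $r$, whose center we take as base point. For a matrix $Z$ with rows $(z_i)_{i\in I}$, put $V(Z)=\sum_{i\in I}k'(\cdot,z_i)\M\xi_i$. As a function of $(\xi_i)$, the norm $\|V(Z)\|$ has mean at most $\sqrt{\kappa|I|\Tr(\M)}$ and Lipschitz constant at most $\sqrt{\kappa|I|\|\M\|}$. The same bounds, multiplied by $c_\nu\|Z-Z'\|_{2,\infty}^\gamma$, hold for $\|V(Z)-V(Z')\|$.

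Let $Z^{(j)}$ approximate $Z$ in the $2^{-j}$-cover of Lemma~\ref{lem:count}. Then
\[
V(Z)=V(Z^{(0)})+\sum_{j\ge1}\big(V(Z^{(j)})-V(Z^{(j-1)})\big).
\]
Apply (F1) to each term, using at level $j\ge1$ all pairs of cover elements at distance at most $3\cdot2^{-j}$. Since $\|\M\|\le\Tr(\M)$, we obtain
\[
\big(\E Q_{k'}(I)^2\big)^{1/2}\le c_\nu\sqrt{\kappa|I|}\sum_{j\ge0}2^{-j\gamma}\Big(\sqrt{\Tr(\M)}+\sqrt{2^j\ell P^2r\Pi\|\M\|}\Big).
\]
The series converges because $\gamma>1/2$. Thus
\[
\E Q_{k'}(I)^2\le c_\nu\kappa|I|\big(\Tr(\M)+\ell P^2r\Pi\|\M\|\big).
\]

\emph{Step 3: the whole sample.} If $\|x-x'\|>\Delta:=4d\sqrt s/\mu$, then $k'(\Phi(x),\Phi(x'))=0$. Apply Lemma~\ref{lem:loc} with its first pair, for which
\[
\ell P^2r\Pi=4\ell P^2d_0^{3/2}d\sqrt s\,\Gamma\le c_\nu P^6\Gamma .
\]
Together with Step~1 and \eqref{eq:red}, this proves \eqref{eq:dist}.
\end{proof}

\subsection{Width-free bound for weight matrices of arbitrary rank}
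To remove the widths, we split each activation into a linear part and a remainder of second order. The linear part will cost nothing to encode. For the remainder, we need an error proportional to the size of its argument. Let $\mathcal P$ be the set of functions $\rho:\R\to\R$ with $\rho(0)=\rho'(0)=0$ and $1$-Lipschitz derivative.

\begin{lemma}\label{lem:quant}
Let $U$ be a matrix with $n$ rows and $\|U\|_{2,\infty}\le1$. Let $\delta>0$, and let $q\ge1$ be an integer. There is a set $\mathcal C(U,q)\subset\R^n$ with at most $(e^2(2n+1))^{q^2}$ elements and the following property. For every $\rho\in\mathcal P$ and every $t=Uv$ with $\|v\|\le q\delta$, some $w\in\mathcal C(U,q)$ satisfies
\begin{equation}\label{eq:quant}
|w_i-\rho(t_i)|\le4\delta|t_i|\quad\text{and}\quad|w_i|\le t_i^2/2\qquad(i\in[n]).
\end{equation}
\end{lemma}
\begin{proof}
Let $u_i$ be the rows of $U$. We first use the perceptron argument of \cite{Zhang}. Start with $v'=0$. While some $i$ satisfies $|\langle u_i,v-v'\rangle|>\delta$, add $\delta\operatorname{sign}(\langle u_i,v-v'\rangle)u_i$ to $v'$. Each update decreases $\|v-v'\|^2$ by more than $\delta^2$, so there are at most $q^2$ updates. The final vector $t'=Uv'$ satisfies $\|t-t'\|_\infty\le\delta$ and has at most $(2n+1)^{q^2}$ possible values.

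Put $\hat t_i=\operatorname{sign}(t'_i)\,\delta\lfloor(|t'_i|/\delta-1)_+\rfloor$. This number lies between $0$ and $t_i$, belongs to $\delta\{-q,\dots,q\}$, and satisfies $|t_i-\hat t_i|\le3\delta$. Round each value $\rho(j\delta)$, $|j|\le q$, toward zero to a multiple of $\delta^2$. Since $|\rho(j\delta)|\le j^2\delta^2/2$, there are at most $(q^2+1)^{2q}\le e^{2q^2}$ possible tables of rounded values. Let $w_i$ be the rounded value of $\rho(\hat t_i)$. The vector $w$ is determined by $t'$ and the table, which gives the stated count.

We have $|w_i|\le\hat t_i^2/2\le t_i^2/2$. Since $|\rho'(u)|\le|u|$, we also have $|\rho(t_i)-\rho(\hat t_i)|\le3\delta|t_i|$. The rounding error is zero if $\hat t_i=0$, and is at most $\delta^2\le\delta|t_i|$ otherwise.
\end{proof}

For the rest of this subsection, the sample lies in an ellipsoid centered at $x_0$. Precisely, for some $\tau_0>0$,
\[
Z_0=U_0A_0,\qquad\|U_0\|_{2,\infty}\le1,\qquad\|A_0\|_F\le\tau_0 .
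\]
Let $r_l>0$ be numbers such that $\|Z_{l-1}\W_l^\top\|_{2,\infty}\le r_l$ for all networks in $\F$, and define
\begin{equation}\label{eq:tau}
\tau_l=\tau_0\prod_{j=1}^lC_j(\alpha_j+2\beta_jr_j).
\end{equation}
If $\|x_i-x_0\|\le r$ for all $i$, we may take $A_0$ to be $r$ times the orthogonal projection onto the span of the $x_i-x_0$. Thus one valid choice is
\begin{equation}\label{eq:ball}
\tau_0=r\sqrt{\min\{d_0,n\}},\qquad r_l=rC_l\Pi_{l-1}.
\end{equation}

\begin{lemma}\label{lem:ell}
Suppose that Assumptions~\ref{as:lip} and~\ref{as:smooth} hold. For $0<\varepsilon\le1$ and $0\le l\le\ell$, there is a family $\mU_l(\varepsilon)$ of matrices with $n$ rows, each row of norm at most one, such that
\[
\log|\mU_l(\varepsilon)|\le c\,l\,\varepsilon^{-2}\log(2n)
\]
and the following holds. For every network in $\F$, there are $U\in\mU_l(\varepsilon)$ and a matrix $A$ with
\[
\|A\|_F\le\tau_l,\qquad\|Z_l-UA\|_{2,\infty}\le\varepsilon\tau_l .
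\]
\end{lemma}
\begin{proof}
Take $\mU_0(\varepsilon)=\{U_0\}$ and argue by induction. Fix a network, and let $U,A$ be its matrices at level $l-1$. Write $\alpha,\beta,r$ for $\alpha_l,\beta_l,r_l$, and put $a=C_l\tau_{l-1}$ and $\delta=\varepsilon a/4$.

\emph{The linear layer.} Let $V=A\W_l^\top$ if $\varepsilon a\le r$, and $V=0$ otherwise. In both cases, $Y=UV$ satisfies
\begin{equation}\label{eq:Y}
\|V\|_F\le a,\qquad\|Z_{l-1}\W_l^\top-Y\|_{2,\infty}\le\varepsilon a,\qquad\|Y\|_{2,\infty}\le2r .
\end{equation}
Let $v_j$ be the columns of $V$. Call $j$ \emph{active} if $\|v_j\|>\delta$, and in that case put $q_j=\lceil\|v_j\|/\delta\rceil\le2\|v_j\|/\delta$. Then
\begin{equation}\label{eq:budget}
\sum_{j\text{ active}}q_j^2\le4a^2/\delta^2=64/\varepsilon^2 .
\end{equation}

\emph{The activation.} Write $S_{lj}(t)=S_{lj}'(0)t+\beta\rho_j(t)$ with $\rho_j\in\mathcal P$. The matrix $J=\diag(S'_{lj}(0))$ has norm at most $\alpha$. Define a matrix $R$ column by column. For active $j$, take the vector of $\mathcal C(U,q_j)$ that Lemma~\ref{lem:quant} assigns to $\rho_j$ and $Uv_j$. For inactive $j$, take the zero vector, which also satisfies \eqref{eq:quant} because $|Y_{ij}|\le\delta$. By \eqref{eq:center}, \eqref{eq:quant} and \eqref{eq:Y},
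\[
\|Z_l-(UVJ+\beta R)\|_{2,\infty}\le\alpha\varepsilon a+4\beta\delta\cdot2r=\varepsilon\tau_l .
\]

\emph{The new factorization.} Let $\widetilde U$ consist of the columns $R_{:j}/(q_j\delta r)$ for active $j$. For such $j$, we have $|R_{ij}|\le Y_{ij}^2/2\le q_j\delta|Y_{ij}|/2$. Hence $\|\widetilde U\|_{2,\infty}\le1$. Moreover, $\beta R=\widetilde U\widetilde A$, where the row of $\widetilde A$ belonging to $j$ has the single nonzero entry $\beta q_j\delta r$, in position $j$. By \eqref{eq:budget}, $\|\widetilde A\|_F\le2\beta ra$. With $\theta=\alpha/(\alpha+2\beta r)$, set
\[
U'=\begin{pmatrix}\sqrt\theta\,U&\sqrt{1-\theta}\,\widetilde U\end{pmatrix},\qquad
A'=\begin{pmatrix}VJ/\sqrt\theta\\ \widetilde A/\sqrt{1-\theta}\end{pmatrix}.
\]
Then $U'A'=UVJ+\beta R$ and $\|U'\|_{2,\infty}\le1$, while
\[
\|A'\|_F^2\le\frac{\alpha^2a^2}{\theta}+\frac{4\beta^2r^2a^2}{1-\theta}=(\alpha+2\beta r)^2a^2=\tau_l^2 .
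\]

\emph{Counting.} The matrix $U'$ is determined by $U$ and by the list of pairs $(q_j,R_{:j})$ of the active columns. The positions of these columns enter only $A'$, which is not counted. Put $N=\lfloor64/\varepsilon^2\rfloor$. There are $2^N$ finite sequences of positive integers with sum at most $N$, so at most $2^N$ sequences $(q_j)$ satisfy \eqref{eq:budget}. For each of them, Lemma~\ref{lem:quant} allows at most $(e^2(2n+1))^N$ choices of columns. Let $\mU_l(\varepsilon)$ be the set of all matrices $U'$ obtained in this way. Then $|\mU_l(\varepsilon)|\le(2e^2(2n+1))^N|\mU_{l-1}(\varepsilon)|$.
\end{proof}

The factor $A$ may have arbitrarily many columns, so Lemma~\ref{lem:ell} does not give a cover of the representations themselves. It suffices nonetheless, because \eqref{eq:fourier} involves $A$ only through the vector $A\omega$.

\begin{theorem}\label{thm:local}
Suppose that Assumptions~\ref{as:lip} and~\ref{as:smooth} hold and that $\nu>1$. With $\tau_\ell$ as in \eqref{eq:tau}, put
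\[
\Xi=\Tr(\M)+\frac{\ell\,\tau_\ell^2\log^3(2n)}{\nu-1}\,\|\M\| .
\]
Then $\E Q_k([n])^2\le c\kappa n\,\Xi$, and consequently $\eR(\Fc)\le cB\sqrt{\kappa\,\Xi/n}$.
\end{theorem}
\begin{proof}
\emph{Step 1: a set of small Gaussian width.} Put $j_*=\lceil\log_2(2n)\rceil$. Let $\mU^0=\{0\}$ and $\mU^j=\mU_\ell(2^{-j})$ for $1\le j\le j_*$. For $1\le j\le j_*$, let $\mT_j$ be the set of all vectors of the form
\[
Uv-U'v',\qquad U\in\mU^j,\quad U'\in\mU^{j-1},\quad\|v\|^2+\|v'\|^2\le1,
\]
whose Euclidean norm is at most $2^{-j}\sqrt n$. Let $\mT_{j_*+1}$ be the unit ball of $\R^n$.

Let $\zeta$ be a standard Gaussian vector in $\R^n$, and put $X_j=\sup_{t\in\mT_j}\langle\zeta,t\rangle\ge0$. For a fixed pair $(U,U')$, the corresponding supremum is $2^{-j}\sqrt n$-Lipschitz in $\zeta$, and its mean is at most $(\|U\|_F^2+\|U'\|_F^2)^{1/2}\le\sqrt{2n}$. There are at most $\exp(c\ell4^j\log(2n))$ pairs. Hence (F1) gives $\E X_j^2\le cn\ell\log(2n)$, and this bound also holds for $j=j_*+1$. Define
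\[
\mT=\Big\{\sum_{j=1}^{j_*+1}\lambda_jt^{(j)}:\ t^{(j)}\in\mT_j,\ \lambda_j\ge0,\ \sum_j\lambda_j^2\le1\Big\}.
\]
This set is star-shaped about the origin and does not depend on the network. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:width}
\E\sup_{t\in\mT}\langle\zeta,t\rangle\le\Big(\sum_j\E X_j^2\Big)^{1/2}\le w\sqrt n,\qquad w:=c\sqrt\ell\log(2n).
\end{equation}

\emph{Step 2: random projections of a representation.} Fix a network. For $0\le j\le j_*$, write $Z=U^jA^j+E^j$ with
\[
U^j\in\mU^j,\qquad\|A^j\|_F\le\tau_\ell,\qquad\|E^j\|_F\le2^{-j}\sqrt n\,\tau_\ell .
\]
For $j\ge1$, this is Lemma~\ref{lem:ell}. For $j=0$, take $A^0=0$ and use $\|Z\|_{2,\infty}\le\Pi\tau_0\le\tau_\ell$. Then $Z\omega=\sum_{j=1}^{j_*+1}y^j$, where
\[
y^j=U^jA^j\omega-U^{j-1}A^{j-1}\omega=(E^{j-1}-E^j)\omega\quad(j\le j_*),\qquad y^{j_*+1}=E^{j_*}\omega .
\]
We have $y^j\in\lambda_j\mT_j$ for the nonnegative numbers defined by
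\[
\lambda_j^2=\|A^j\omega\|^2+\|A^{j-1}\omega\|^2+\frac{4^j}{n}\|y^j\|^2\quad(j\le j_*),\qquad\lambda_{j_*+1}=\|y^{j_*+1}\| .
\]
By \eqref{eq:cov}, each of them satisfies $\E_\omega\lambda_j^2\le11\tau_\ell^2/(2(\nu-1))$. With $N(\omega)^2=\sum_j\lambda_j^2$, we conclude that
\begin{equation}\label{eq:N}
Z\omega\in N(\omega)\mT,\qquad\E_\omega N(\omega)^2\le\frac{c\,\tau_\ell^2\log(2n)}{\nu-1}.
\end{equation}

\emph{Step 3: a bound on all dilates of $\mT$.} For $t\in\R^n$ and integers $q\ge1$, put
\[
F(t)=\Big\|\sum_{i=1}^ne^{\ii t_i}\M^{1/2}\xi_i\Big\|,\qquad F_q=\sup_{t\in(q/w)\mT}F(t).
\]
Consider the Gaussian process $\sum_i\cos(t_i)\langle\xi_i,u\rangle$, where $t\in(q/w)\mT$ and $u$ ranges over the image of the unit ball under $\M^{1/2}$. Its increments have variance at most $2n\|u-u'\|^2+2\|\M\|\|t-t'\|^2$. By (F2), its expected supremum is at most that of $\sqrt{2n}\langle\xi_1,u\rangle+\sqrt{2\|\M\|}\langle\zeta,t\rangle$, with $\zeta$ independent of $\xi_1$. The same holds with the sine in place of the cosine. Thus \eqref{eq:width} yields
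\[
\E F_q\le c\sqrt{n\Tr(\M)}+cq\sqrt{n\|\M\|}.
\]
Each $F_q$ is a $\sqrt{n\|\M\|}$-Lipschitz function of $(\xi_i)$. By (F1), the random variable $G=(\sum_{q\ge1}q^{-2}(F_q-\E F_q)^2)^{1/2}$ satisfies $\E G^2\le2n\|\M\|$. Simultaneously for all $q$,
\begin{equation}\label{eq:allq}
F_q\le c\sqrt{n\Tr(\M)}+q\big(c\sqrt{n\|\M\|}+G\big).
\end{equation}

\emph{Step 4: conclusion.} Fix $(\xi_i)$ and a network. By \eqref{eq:N}, we have $F(Z\omega)\le F_q$ for $q=\lfloor wN(\omega)\rfloor+1$. Therefore \eqref{eq:allq} and \eqref{eq:N} give
\[
\E_\omega F(Z\omega)^2\le cn\Tr(\M)+c\big(n\|\M\|+G^2\big)\Big(1+\frac{\ell\,\tau_\ell^2\log^3(2n)}{\nu-1}\Big).
\]
The right-hand side does not depend on the network. By \eqref{eq:fourier}, it is an upper bound for $Q_k([n])^2/\kappa$. Take expectations, and use $\|\M\|\le\Tr(\M)$ and \eqref{eq:red}.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:local}, a layer contributes the factor $C_l(\alpha_l+2\beta_lr_l)$, which contains no determinant and no Sobolev exponent. The theorem applies to rank-deficient weights, which are outside the scope of \cite{MDNP,MBD}, and to activations such as $\tanh$, softplus and GELU.
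\end{remark}

\subsection{Width-free bound for arbitrary samples}
For injective layers, the size of the sample ellipsoid can be removed from the bound as well.

\begin{theorem}\label{thm:free}
Suppose that Assumptions~\ref{as:lip}--\ref{as:smooth} hold and that $\nu>1$. There is a constant $K$, depending only on $\ell$, $\nu$ and $(C_l,\underline C_l,\alpha_l,\underline\alpha_l,\beta_l)_{l\le\ell}$, such that for all widths and every sample,
\[
\eR(\Fc)\le KB\log^{2\ell+5}(2n)\sqrt{\frac\kappa n\big(\Tr(\M)+\min\{d_0,n\}\|\M\|\big)} .
\]
\end{theorem}
\begin{proof}
We let $K$ change from line to line. By \eqref{eq:psi}, the kernel $k$ satisfies the condition of Lemma~\ref{lem:loc} with $\Delta=2(\nu+\log n)/\mu$. We use the second pair in that lemma, for which $r\le K\log^2(2n)$. Suppose that $(x_i)_{i\in I}$ lies in a ball of radius $r$. For this subsample, \eqref{eq:tau} and \eqref{eq:ball} give $\tau_\ell\le K\sqrt{\min\{d_0,n\}}\log^{2\ell+2}(2n)$. Theorem~\ref{thm:local} then shows that
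\[
\E Q_k(I)^2\le K\kappa|I|\log^{4\ell+7}(2n)\big(\Tr(\M)+\min\{d_0,n\}\|\M\|\big).
\]
Lemma~\ref{lem:loc} gives the same bound for $I=[n]$, with exponent $4\ell+9$. Now apply \eqref{eq:red}.
\end{proof}

\begin{remark}
With a fixed representation, the Sobolev ball already has complexity of order $B\sqrt{\kappa\Tr(\M)/n}$. This term absorbs $\eR(\mH)$. In \eqref{eq:old}, learning the representation multiplies it by $\Lambda$. In our bounds, learning the representation adds a term governed by $\|\M\|$. For $\M=\mathbf I_m$, Theorem~\ref{thm:free} depends on the numbers of tasks and inputs through $m+\min\{d_0,n\}$.
\end{remark}

\section{Comparison and optimality}\label{sec:lower}
\subsection{Size of the Koopman-based bound}
We compare the bounds at constant width, where the restriction factors of \cite{MDNP} equal one and their kernel constant is our $\kappa$. Let all widths be $d\ge2$ and all Sobolev orders be $s$, and let the weights range over a nonempty $\mathcal W^{C,D}$. Suppose that every activation $\sigma$ applies one function $\varphi\in C^1(\R)$ to all coordinates, with
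\begin{equation}\label{eq:phi}
\sup\varphi'=1,\qquad\inf\varphi'=b\in(0,1).
\end{equation}
As in \cite{MDNP}, assume that $\mK_\sigma h=h\circ\sigma$ is bounded on $H^s$. The quantities in \eqref{eq:old} are then
\[
\Lambda=\Big(\|\mK_\sigma\|\sup_{\W\in\mathcal W^{C,D}}\frac{\max\{1,\|\W\|\}^s}{|\det\W|^{1/2}}\Big)^{\ell},\qquad
\mathfrak a^2=\inf_{h'\in\mH}\E\sup_{h\in\mH}\Big\|h'-\frac{\|h\|\|v\|}{\|\tilde v\|^2}\tilde v\Big\|^2 .
\]
Here the norms of functions are Sobolev norms, $v=\sum_ik(\cdot,x_i)\M\bsigma_i$, and $\tilde v$ is the same sum over $n$ points of the hidden layer. The definition presupposes $\tilde v\ne0$.

\begin{prop}\label{prop:old}
In this setting, $\Lambda\ge(C^d/D)^{\ell/2}\,b^{-\ell(d-1)/2}$, where $C^d/D\ge1$, and $\mathfrak a\ge B/\sqrt2$.
\end{prop}
\begin{proof}
To bound $\|\mK_\sigma\|$ from below, it suffices to consider scalar functions multiplied by a fixed vector in the range of $\M$. Write $|h|_s^2=\int\|\omega\|^{2s}|\hat h(\omega)|^2d\omega$. Fix $y\in\R^d$ and a real Schwartz function $h$, and put
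\[
J=\diag(\varphi'(y_j)),\qquad h_\varepsilon(z)=h\Big(\frac{z-\sigma(y)}{\varepsilon}\Big),\qquad f_\varepsilon(x)=h_\varepsilon(\sigma(y+\varepsilon x)).
\]
By scaling,
\[
|f_\varepsilon|_s^2=\varepsilon^{2s-d}|h_\varepsilon\circ\sigma|_s^2\le\|\mK_\sigma\|^2\int(\varepsilon^2+\|\omega\|^2)^s|\hat h(\omega)|^2d\omega .
\]
As $\varepsilon\to0$, the functions $f_\varepsilon$ converge boundedly and pointwise to $h\circ J$, hence also as tempered distributions. Testing their Fourier transforms against smooth functions with compact support away from zero gives $|h\circ J|_s\le\|\mK_\sigma\|\,|h|_s$. On the other hand,
\[
|h\circ J|_s^2=(\det J)^{-1}\int\|J\omega\|^{2s}|\hat h(\omega)|^2d\omega .
\]
Concentrating $\hat h$ near $\pm e_1$ shows that $\|\mK_\sigma\|\ge\varphi'(y_1)^s(\det J)^{-1/2}$. Letting $\varphi'(y_1)\to1$ and $\varphi'(y_j)\to b$ for $j\ge2$, we get $\|\mK_\sigma\|\ge b^{-(d-1)/2}$.

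Since $\mathcal W^{C,D}$ is nonempty, we have $D\le C^d$. The class therefore contains $\diag(C,\dots,C,D/C^{d-1})$, whose factor in $\Lambda$ is $\max\{1,C\}^sD^{-1/2}\ge(C^d/D)^{1/2}$. This proves the first claim.

For fixed $h$, the vector $\|h\|\|v\|\tilde v/\|\tilde v\|^2$ is odd in $(\bsigma_i)$ and has mean zero. Hence $\mathfrak a^2\ge B^2\,\E(\|v\|^2/\|\tilde v\|^2)$. By the Cauchy--Schwarz inequality, this expectation is at least $(\E\|v\|)^2/\E\|\tilde v\|^2$. Since $\E\|v\|^2=\E\|\tilde v\|^2=n\kappa\Tr(\M)$, (F3) shows that the last ratio is at least $1/2$.
\end{proof}

\begin{corollary}\label{cor:ratio}
In the same setting, let $\nu>1/2$. For all $C,D,\M,\mH$ and every sample, the right-hand side of \eqref{eq:dist} is at most
\[
c_\nu\big((\ell+1)d\big)^3\,b^{\ell(d-2)/2}
\]
times the right-hand side of \eqref{eq:old}.
\end{corollary}
\begin{proof}
Here $P=(\ell+1)d$ and $\Gamma=(C^d/(Db))^\ell\ge1$. Thus \eqref{eq:dist} is at most $c_\nu P^3\sqrt\Gamma\,B\sqrt{\kappa\Tr(\M)/n}$. Compare this with Proposition~\ref{prop:old}.
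\end{proof}

The same argument compares Theorem~\ref{thm:dist} with \cite[Corollary~1]{MBD}. One takes the last activation to be the identity, and the exponent of $b$ becomes $(\ell-1)(d-2)/2$.

\subsection{Lower bounds}
Both lower bounds rest on the following observation.

\begin{lemma}\label{lem:shatter}
Let $N\le n$, $u_1,\dots,u_N\in\R^{d_0}$, $z_0\in\R^d$ and $0\le\varrho_1<\varrho_2$. Suppose that for every $S\subseteq[N]$, some $\Phi\in\F$ satisfies $\|\Phi(u_j)-z_0\|\le\varrho_1$ for $j\in S$ and $\|\Phi(u_j)-z_0\|\ge\varrho_2$ for $j\notin S$. Then there are a sample of size $n$ from $\{u_1,\dots,u_N\}$ and a function $g$ of norm $B$ such that, whenever $g\in\mH$,
\[
\eR(\Fc)\ge\frac{\psi(\varrho_1)-\psi(\varrho_2)}{4}\,B\sqrt{\frac{\kappa N\|\M\|}{n}} .
\]
\end{lemma}
\begin{proof}
Let $e$ be a unit eigenvector of $\M$ with eigenvalue $\|\M\|$. The function
\[
g(z)=\frac{B\,k(z,z_0)\M e}{\sqrt{\kappa\|\M\|}}=B\sqrt{\kappa\|\M\|}\,\psi(\|z-z_0\|)\,e
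\]
has norm $B$. Partition $[n]$ into sets $I_1,\dots,I_N$ of size at least $n/(2N)$, and put $x_i=u_j$ for $i\in I_j$. The sums $R_j=\sum_{i\in I_j}\langle\bsigma_i,e\rangle$ are centered, and (F3) gives $\E|R_j|\ge\frac12\sqrt{n/N}$. The network associated with $S=\{j:R_j>0\}$ satisfies
\[
\sum_jR_j\psi(\|\Phi(u_j)-z_0\|)\ge\frac{\psi(\varrho_1)+\psi(\varrho_2)}2\sum_jR_j+\frac{\psi(\varrho_1)-\psi(\varrho_2)}2\sum_j|R_j| .
\]
Taking expectations proves the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\nu>0$, and let $\mH$ be the ball of radius $B$ in $H^s(\R^d,\R^m)$.
\begin{enumerate}
\item[(i)] Let $d_0\le\dots\le d_\ell$. Let $\F$ consist of all networks with $\W_l^\top\W_l=\mathbf I$ and with a fixed coordinatewise activation $\varphi\in C^1(\R)$ satisfying \eqref{eq:phi}. There is $K'>0$, depending only on $\varphi,\ell,\nu$, such that for every $n$ some sample in the unit ball satisfies
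\[
\eR(\Fc)\ge K'B\sqrt{\frac\kappa n\big(\Tr(\M)+\min\{d_0,n\}\|\M\|\big)} .
\]
\item[(ii)] For every integer $N\ge1$, there is a class $\F$ satisfying Assumptions~\ref{as:lip}--\ref{as:smooth}, with $\ell=2$, all widths equal to $2$ and $\Gamma=96N$, such that for every $n\ge N$ some sample satisfies
\[
\eR(\Fc)\ge c_\nu B\sqrt{\frac\kappa n\big(\Tr(\M)+\Gamma\|\M\|\big)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Restricting to one network and using (F3) gives $\eR(\Fc)\ge B\sqrt{\kappa\Tr(\M)/(2n)}$ for every sample. It remains to obtain the terms containing $\|\M\|$.

(i) There are scalars $a_2,\dots,a_\ell$ for which the increasing function
\[
f=\varphi(\cdot+a_\ell)\circ\dots\circ\varphi(\cdot+a_2)\circ\varphi
\]
is not affine. Indeed, choose $t_1,t_2$ with $\varphi'(t_1)>\varphi'(t_2)$. If a partial composition $f_0$ satisfies $f_0'(t_1)>f_0'(t_2)$, choose the next shift $a$ so that $\varphi'(f_0(t_1)+a)>f_0'(t_2)/f_0'(t_1)$. Since $\varphi'\le1$, the strict inequality between the derivatives persists.

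As $f$ is continuous and not affine, there are $t\in\R$ and $0<r\le1$ with $f(t+r)+f(t-r)\ne2f(t)$. The numbers $\varrho_\pm=|f(t\pm r)-f(t)|$ are then distinct. Put $N=\min\{d_0,n\}$ and $u_j=re_j$. Let $\W_1$ be a diagonal matrix of signs and let $\W_2,\dots,\W_\ell$ be identity matrices, all padded with zero rows. Give the layers constant bias vectors with entries $t,a_2,\dots,a_\ell$, respectively. Then $z_0=\Phi(0)$ does not depend on the signs, and $\|\Phi(u_j)-z_0\|$ equals $\varrho_+$ or $\varrho_-$ according to the $j$th sign. Apply Lemma~\ref{lem:shatter}.

(ii) Let $(w_j)_{j\in\mathbb Z}$ be a binary sequence containing every finite binary word. Let $\vartheta$ be a smooth function supported in $(-1/2,1/2)$, with $\vartheta(0)=1/8$ and $|\vartheta'|\le1/2$. The first activation applies $t\mapsto t+\sum_jw_j\vartheta(t-j)$ to each coordinate, and its slopes lie in $[1/2,3/2]$. The second activation is the identity. Leave the biases free, and take
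\[
\W_1=\frac1{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad
\W_2=\frac1{\sqrt2}\begin{pmatrix}1&-1\\ \lambda&\lambda\end{pmatrix},\qquad\lambda=\frac1{32N}.
\]
The assumptions hold with $\Gamma=3/\lambda=96N$. Put $u_j=(\sqrt2\,j,0)$ for $j\in[N]$, so that $\W_1u_j=(j,j)$.

Given bits $\eta_1,\dots,\eta_N$, choose integers $a,a'$ with $w_{a+j}=\eta_j$ and $w_{a'+j}=0$ for all $j\in[N]$. With $\mathbf a_1=(a,a')$ and $\mathbf a_2=-\W_2\mathbf a_1$, we get
\[
\Phi(u_j)=\frac1{\sqrt2}\Big(\frac{\eta_j}8,\ \lambda\Big(2j+\frac{\eta_j}8\Big)\Big).
\]
This vector has norm at most $1/(16\sqrt2)$ if $\eta_j=0$, and at least $1/(8\sqrt2)$ if $\eta_j=1$. Apply Lemma~\ref{lem:shatter} with $z_0=0$.
\end{proof}

\begin{remark}
The weights in part (i) are exactly those of $\mathcal W^{1,1}$. If $\varphi'$ is Lipschitz and $\nu>1$, Theorems~\ref{thm:free} and~\ref{thm:lower} therefore determine the worst-case complexity of this class at every fixed depth, up to a power of $\log(2n)$, for all widths and task matrices. By Lemma~\ref{lem:shatter}, the term $\min\{d_0,n\}\|\M\|$ is needed even when the upper class consists of a single function.
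\end{remark}

\section{Conclusion}\label{sec:concl}
For coordinatewise activations, the exponential dependence on width in the combined Koopman bound can be removed without restricting the sample. The Koopman product can be replaced by the square root of the distortion, up to a polynomial in the size of the network. For smooth orthogonal networks of fixed depth, the worst-case complexity is governed by $\Tr(\M)+\min\{d_0,n\}\|\M\|$, up to logarithms, at all hidden widths.

Some cases of \eqref{eq:old} are not covered here. These are activations that mix coordinates and Sobolev orders with $\nu\le1/2$, or $\nu\le1$ for the width-free bounds. We also do not claim that the polynomial in Theorem~\ref{thm:dist}, the logarithmic factors, or the depth dependence in Theorems~\ref{thm:local} and~\ref{thm:free} are optimal.

\begin{thebibliography}{99}
\bibitem{BLM} Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press (2013)
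\bibitem{CR} Chu, Y., Raginsky, M.: A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474 (2023)
\bibitem{FGN} Furrer, R., Genton, M.G., Nychka, D.: Covariance tapering for interpolation of large spatial datasets. J. Comput. Graph. Statist. 15, 502--523 (2006)
\bibitem{GRS} Golowich, N., Rakhlin, A., Shamir, O.: Size-independent sample complexity of neural networks. In: COLT (2018)
\bibitem{HSII} Hashimoto, Y., Sonoda, S., Ishikawa, I., Ikeda, M.: Why high-rank neural networks generalize?: An algebraic framework with RKHSs. arXiv:2509.21895 (2025)
\bibitem{HSINS} Hashimoto, Y., Sonoda, S., Ishikawa, I., Nitanda, A., Suzuki, T.: Koopman-based generalization bound: New aspect for full-rank weights. In: ICLR (2024). arXiv:2302.05825
\bibitem{LO} Lata{\l}a, R., Oleszkiewicz, K.: On the best constant in the Khinchin--Kahane inequality. Studia Math. 109, 101--104 (1994)
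\bibitem{LS} Linial, N., Saks, M.: Low diameter graph decompositions. Combinatorica 13, 441--454 (1993)
\bibitem{LoSe} Long, P.M., Sedghi, H.: Generalization bounds for deep convolutional neural networks. In: ICLR (2020)
\bibitem{MS} Magen, R., Shamir, O.: Initialization-dependent sample complexity of linear predictors and neural networks. In: NeurIPS (2023)
\bibitem{Maurer} Maurer, A.: A chain rule for the expected suprema of Gaussian processes. arXiv:1411.2635 (2014)
\bibitem{MBD} Mohammadigohari, M., Borsani, T., Di Fatta, G.: Operator-theoretic generalization bounds for multitask deep learning. arXiv:2608.15982 (2026)
\bibitem{MDNP} Mohammadigohari, M., Di Fatta, G., Nicosia, G., Pardalos, P.M.: Operator-based generalization bound for deep learning: Insights on multi-task learning. arXiv:2512.19184 (2025)
\bibitem{MDNP2} Mohammadigohari, M., et al.: On the Koopman-based generalization bounds for multi-task deep learning. arXiv:2512.19199 (2025)
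\bibitem{FO} A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890 (2026)
\bibitem{TJJ} Tripuraneni, N., Jordan, M.I., Jin, C.: On the theory of transfer learning: The importance of task diversity. In: NeurIPS (2020)
\bibitem{VSS} Vardi, G., Shamir, O., Srebro, N.: The sample complexity of one-hidden-layer neural networks. In: NeurIPS (2022)
\bibitem{YC} Ying, Y., Campbell, C.: Rademacher chaos complexities for learning the kernel problem. Neural Comput. 22, 2858--2886 (2010)
\bibitem{Zhang} Zhang, T.: Covering number bounds of certain regularized linear function classes. J. Mach. Learn. Res. 2, 527--550 (2002)
\end{thebibliography}
\end{document}
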